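# A Short Analysis of Batch Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

How much work does it take to show that Thompson Sampling tolerates batching? Karbasi, Mirrokni and Shadravan showed that, on an $N$-armed bandit with horizon $T$, Thompson Sampling keeps its regret guarantees up to constant factors with only $O(N\log T)$ batch queries. Their analysis rests on a delicate estimate of Agrawal and Goyal for the reciprocal of a binomial distribution function. We give a short, self-contained proof that avoids this estimate. The Cauchy–Schwarz inequality bounds the posterior odds against the best arm by an integral of likelihood ratios, and one telescoping sum controls each ratio, batching included. The problem-dependent bound follows with the explicit leading factor $2(1+\epsilon)$. The same argument gives the problem-independent bounds for Beta and Gaussian priors.

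## 1 Introduction

In a stochastic bandit problem, a learner repeatedly chooses one of $N$ arms and tries to earn nearly as much as the best arm would. Thompson Sampling (TS) [16] draws a plausible mean for each arm from its posterior and plays the arm with the largest draw. When experiments run in parallel, rewards arrive in batches, and most decisions must be made with an outdated posterior. Karbasi, Mirrokni and Shadravan [10] proposed Batch Thompson Sampling (B-TS), which closes a batch whenever the number of pulls of some arm reaches a power of two. Their main theorem says that this costs at most a constant factor over the optimal logarithmic regret.

A proof has to overcome two obstacles. First, the best arm may look bad by chance and then be neglected for a long time. The length of this period is governed by the *reciprocal* of a posterior tail probability, which is usually handled through sharp lower bounds on binomial tails. Second, the number of rewards known at the $k$-th pull of an arm is random and depends on those rewards. Estimates for a fixed sample size therefore do not apply directly.

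In this paper, we remove both obstacles with two short lemmas. Specifically:

- We prove the main theorem of [10]. With Beta priors and $O(N\log T)$ batches, the regret of B-TS is at most $2(1+\epsilon)$ times the Lai–Robbins rate, plus $O(N/\epsilon^2)$. Ties between arms and means equal to $0$ or $1$ are allowed.
- From the same lemmas, we derive the other two guarantees that [10] gives for B-TS: regret $O(\sqrt{NT\ln T})$ with Beta priors and $O(\sqrt{NT\ln N})$ with Gaussian priors.

The key idea is to compare likelihoods instead of estimating tails. Suppose that $u<v<\mu$, where $\mu$ is the true mean of a Bernoulli arm. Each new reward multiplies the likelihood ratio of $u$ to $v$ by a factor whose mean is

$$
\mu\,\frac uv+(1-\mu)\,\frac{1-u}{1-v}\;=\;1-\frac{(\mu-v)(v-u)}{v(1-v)}\;<\;1. \tag{1}
$$

Summing the expected ratio over the pulls of the arm thus gives a geometric series. Batching at most doubles the sum.

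## 2 Related Work

Agrawal and Goyal [1] proved logarithmic regret for sequential TS with Beta priors. Kaufmann, Korda and Munos [11] showed that it meets the lower bound of Lai and Robbins [12]. Agrawal and Goyal [2] then gave the analysis that has become standard. Its hardest step, [2, Lemma 2.9], splits a sum of binomial probabilities divided by binomial distribution functions into four ranges, and treats each range with tail estimates. The refined analysis of Jin, Xu, Xiao and Anandkumar [8] uses the same split. General frameworks are available for modified sampling rules [3] and for tempered posteriors [7], but these concern other algorithms.

The closest work to ours is [10], to which the algorithm and the three regret guarantees are due. Its proof follows [2] and states a batch version of [2, Lemma 2.9] without a separate derivation. Kalkanlı and Özgür [9] analyze Gaussian sampling under a different batch rule. Karpov and Zhang [14] analyze a variant with inflated variance for two arms. Neither of these two papers gives the Kullback–Leibler bound for Beta priors. The paper [10] also studies clipped and contextual algorithms, which we do not treat.

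Several of our ingredients are borrowed. From [1, 2] we take the classification of pulls by thresholds, the Beta–binomial identity, and the comparison (3) that charges bad rounds to pulls of the best arm. Bounding a posterior normalizing constant by restricting it to a small set and applying convexity is a standard device in Bayesian asymptotics [4], and it appears in the analysis of tempered TS in [7]. Martingales built from posterior masses are used for TS by Liu and Li [13]. Our potential function is a discounted form of the classical product martingale. What we add is the combination in Lemmas A.2 and A.3, which replaces both [2, Lemma 2.9] and its adaptation to batches. We do not know of an earlier proof along these lines, even for sequential TS.

## 3 Preliminaries and Problem Formulation

**Stochastic Multi-Armed Bandit.** There are $N\ge2$ arms and $T\ge2$ rounds. Each pull of arm $a$ produces an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_a$. We label the arms so that $\mu_1=\max_a\mu_a$, and put $\Delta_a=\mu_1-\mu_a$. Let $a(t)$ be the arm pulled in round $t$, and let $K_a$ be the total number of pulls of arm $a$. The expected regret is

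$$
\mathcal R(T)=\sum_a\Delta_a\,\mathbb E[K_a].
$$

We write $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, with $0\ln 0=0$ and $d(x,1)=\infty$ for $x<1$.

**Batch Bandit.** The learner divides the rounds adaptively into consecutive batches. The rewards of a batch stay hidden until the learner ends that batch with a query.

**Standard Inequalities.** We use three textbook facts; see [5] for the first two and [6] for the third.

- *Hoeffding's lemma.* If $r\in[0,1]$, then $\mathbb E\, e^{\lambda(r-\mathbb Er)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Chernoff's bound.* If $0\le x<y<1$, then $\Pr(\mathrm{Bin}(n,y)\le xn)\le e^{-n\,d(x,y)}$.
- *Pinsker's inequality.* $d(x,y)\ge2(x-y)^2$.

## 4 Batch Thompson Sampling for Stochastic Multi-armed Bandit

At the start of round $t$, let $k_a(t)$ be the number of past pulls of arm $a$. Let $n_a(t)$ be the number of its rewards that have been *revealed*, and let $S_a(t)$ be their sum. The sampling distribution $D_a(t)$ depends only on $n_a(t)$ and $S_a(t)$.

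> **Algorithm 1: Batch Thompson Sampling (B-TS) [10]**
>
> For $t=1,\dots,T$:
> 1. Draw $\theta_a(t)\sim D_a(t)$ independently for all arms $a$.
> 2. Pull $a(t)=\operatorname{argmax}_a\theta_a(t)$ and add this pull to the current batch.
> 3. If the number of pulls of $a(t)$ is now one of $1,2,4,8,\dots$, query the batch and open a new one.

**Regret Bounds with Beta Priors.** Here the rewards are Bernoulli and

$$
D_a(t)=\mathrm{Beta}\big(S_a(t)+1,\ n_a(t)-S_a(t)+1\big).
$$

We begin with the number of batches.

**Theorem 4.1.** *B-TS uses at most $N(1+\log_2T)+1$ batches.*

The main theorem is the problem-dependent regret bound.

**Theorem 4.2.** *For every $\epsilon\in(0,1]$, B-TS with Beta priors satisfies*

$$
\mathcal R(T)\le 2(1+\epsilon)\sum_{a:\Delta_a>0}\frac{\ln T}{d(\mu_a,\mu_1)}\,\Delta_a+\sum_{a:\Delta_a>0}\frac{C_a}{\epsilon^2},
$$

*where $C_a$ depends only on $\mu_a$ and $\mu_1$.*

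Both theorems are proved in Appendix A.2.

**Remark 4.3.** This is [10, Theorem 3.3], with its unspecified leading constant replaced by $2$. As in [2, 10], the $O(N/\epsilon^2)$ term treats the means as constants. We do not claim that the factor $2$ is best possible.

**Remark 4.4.** For general rewards in $[0,1]$, one replaces each revealed reward $r$ by a Bernoulli$(r)$ variable, as in [1, 10]. The means are unchanged, so the bounds for Beta priors still hold.

**Remark 4.5.** The regret analysis uses the doubling rule only through the inequality $k_a(t)\le2n_a(t)$. For a batch rule that guarantees $k_a(t)\le\kappa\, n_a(t)$ with a fixed $\kappa\ge1$, the same proof gives the leading factor $\kappa(1+\epsilon)$, because $1-\rho^{1/\kappa}\ge(1-\rho)/\kappa$ in Lemma A.2. The case $\kappa=1$ is the asymptotic optimality of sequential TS [2, 11].

The next bound holds uniformly over instances.

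**Theorem 4.6.** *B-TS with Beta priors satisfies $\mathcal R(T)=O(\sqrt{NT\ln T})$, with an absolute constant.*

See Appendix A.3 for the proof.

**Regret Bounds with Gaussian Priors.** Now the rewards have arbitrary distributions on $[0,1]$, and

$$
D_a(t)=\mathcal N\Big(\frac{S_a(t)}{n_a(t)+1},\ \frac1{n_a(t)+1}\Big).
$$

**Theorem 4.7.** *B-TS with Gaussian priors satisfies $\mathcal R(T)=O(\sqrt{NT\ln N})$, with an absolute constant.*

See Appendix A.4 for the proof.

## 5 Conclusion

We reproved the regret guarantees of B-TS without lower bounds on binomial or Gaussian tails. The posterior odds against the best arm are dominated by likelihood ratios that contract in expectation. Since at least half of each arm's rewards are always known, batching at worst halves the rate of contraction.

# Appendices

## A Batch Thompson Sampling for Multi-armed Bandit

### A.1 Notations and Definitions

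Let $\mathcal F_t$ be generated by the samples, actions and revealed rewards available at the start of round $t$, and write $\Pr_t=\Pr(\,\cdot\mid\mathcal F_t)$. No decision depends on a hidden reward, so we may regard each reward as drawn at the moment it is revealed. Thus $\mathcal F_t$ and $a(t)$ determine $n_a(t+1)$, and given them, the newly revealed rewards of arm $a$ are independent draws from its distribution.

Sums over $t$ run from $1$ to $T$, and $\mathbb I$ denotes an indicator. Define

$$
\theta^*(t)=\max_a\theta_a(t),\qquad U(y)=\sum_t\Pr\big(\theta^*(t)\le y\big).
$$

So $U(y)\le T$ is the expected number of rounds in which no sample exceeds $y$.

The two lemmas of this subsection hold for either prior. The first is from [10].

**Lemma A.1.** *For all $a$ and $t$, we have $k_a(t)\le2n_a(t)$.*

*Proof.* This is clear if $k_a(t)=0$. If $2^l\le k_a(t)<2^{l+1}$, then the $2^l$-th pull of $a$ triggered a query, so $n_a(t)\ge2^l$. ∎

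**Lemma A.2.** *Fix an arm $a$ and a bounded positive function $w$ with $\rho:=\mathbb E\,w(r)<1$, where $r$ is a reward of arm $a$. Let $W_t$ be the product of $w(r)$ over the $n_a(t)$ revealed rewards of that arm. Then*

$$
\mathbb E\sum_t\mathbb I(a(t)=a)\,W_t\le\frac2{1-\rho}.
$$

*In particular, if $\rho\le e^{-z}$ with $z>0$, the left side is at most $2+2/z$.*

*Proof.* Let $\Phi_t=W_t\,\rho^{\,k_a(t)/2-n_a(t)}$. Then $\Phi_1=1$, and $W_t\le\Phi_t$ by Lemma A.1. Pulling arm $a$ multiplies $\Phi$ by $\sqrt\rho$. Revealing one of its rewards multiplies $\Phi$ by an independent factor $w(r)/\rho$ of mean one. Therefore

$$
\mathbb E\big[\Phi_t-\Phi_{t+1}\mid\mathcal F_t,a(t)\big]=(1-\sqrt\rho)\,\mathbb I(a(t)=a)\,\Phi_t .
$$

Taking expectations and summing over $t$ gives

$$
\mathbb E\sum_t\mathbb I(a(t)=a)\,\Phi_t\le\frac1{1-\sqrt\rho}\le\frac2{1-\rho}.
$$

The last claim follows from $e^{-z}\le1/(1+z)$. ∎

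### A.2 Problem-dependent Regret Bound with Beta Priors

*Proof of Theorem 4.1.* Each arm triggers at most one query for each power of two in $[1,T]$. At most one further batch is open at the end. ∎

For the regret, we first show that the largest sample is rarely much below $\mu_1$. This is the step that replaces the binomial estimates.

**Lemma A.3.** *Let $0<y<\mu_1$ and $g=\mu_1-y$. Then*

$$
U(y)\le\frac9{2g^2}\ln\frac3g\le\frac{14}{g^3}. \tag{2}
$$

*Proof.* Let $p_t=\Pr_t(\theta_1(t)>y)$ and $Q_t=\Pr_t(\theta_b(t)\le y\text{ for all }b\ne1)$. The samples are independent given $\mathcal F_t$, so $\Pr_t(a(t)=1)\ge p_tQ_t$. Hence

$$
\Pr\nolimits_t(\theta^*(t)\le y)=(1-p_t)Q_t\le\frac{1-p_t}{p_t}\,\Pr\nolimits_t(a(t)=1). \tag{3}
$$

The density of $\theta_1(t)$ is proportional to $\ell_t(u)=u^{S_1(t)}(1-u)^{n_1(t)-S_1(t)}$. Put $\delta=g/3$, and let $J=[y+\delta,y+2\delta]$ be the middle third of $[y,\mu_1]$. Cauchy–Schwarz gives $\delta^2\le\int_J\ell_t\cdot\int_J1/\ell_t$, so

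$$
\frac{1-p_t}{p_t}\le\frac{\int_0^y\ell_t(u)\,du}{\int_J\ell_t(v)\,dv}\le\frac1{\delta^2}\int_J\int_0^y\frac{\ell_t(u)}{\ell_t(v)}\,du\,dv .
$$

Insert this in (3), take expectations and sum over $t$. Since $\ell_t$ is $\mathcal F_t$-measurable and all terms are nonnegative,

$$
U(y)\le\frac1{\delta^2}\int_J\int_0^y\mathbb E\Big[\sum_t\mathbb I(a(t)=1)\,\frac{\ell_t(u)}{\ell_t(v)}\Big]\,du\,dv. \tag{4}
$$

The ratio $\ell_t(u)/\ell_t(v)$ is the product $W_t$ of Lemma A.2 for arm $1$, with $w(1)=u/v$ and $w(0)=(1-u)/(1-v)$. By identity (1),

$$
1-\rho=\frac{(\mu_1-v)(v-u)}{v(1-v)}\ge4\delta\,(y+\delta-u).
$$

Lemma A.2 now yields

$$
U(y)\le\frac1\delta\int_0^y\frac{du}{2\delta\,(y+\delta-u)}=\frac1{2\delta^2}\ln\frac{y+\delta}\delta\le\frac1{2\delta^2}\ln\frac1\delta .
$$

This is the first inequality in (2). The second follows from $\ln s\le s$. ∎

Next we count the pulls of a suboptimal arm.

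**Lemma A.4.** *Let $m>0$ and $\mu_a<x<y_0<y_1<\cdots$, where $y_0<1$ and the sequence $(y_j)$ either ends at $1$ or increases to $1$. Then*

$$
\mathbb E[K_a]\le2m+3+\frac1{(x-\mu_a)^2}+U(y_0)+\sum_{j\ge1}e^{-m\,d(x,y_{j-1})}\,U(y_j). \tag{5}
$$

*If $\mu_a=0$, one may also take $x=0$ and omit the term $(x-\mu_a)^{-2}$.*

*Proof.* Write $n=n_a(t)$ and $S=S_a(t)$. Every round is of at least one of the following three kinds, each determined by $\mathcal F_t$.

*(i) Rounds with $n<m$.* Here $k_a(t)<2m$ by Lemma A.1. So arm $a$ is pulled in at most $2m+1$ such rounds.

*(ii) Rounds with $S>xn$.* If $\mu_a=0$, there are none. Otherwise put $h=x-\mu_a$ and $w(r)=e^{4h(r-x)}$. In these rounds $W_t=e^{4h(S-xn)}\ge1$, and Hoeffding's lemma gives $\rho\le e^{-2h^2}$. By Lemma A.2, they contribute at most $2+h^{-2}$ pulls in expectation.

*(iii) Rounds with $n\ge m$ and $S\le xn$.* The sample $\theta_a(t)$ is distributed as the $(S+1)$-th smallest of $n+1$ independent uniform variables on $[0,1]$ (see [15]). For $x<y<1$, Chernoff's bound therefore gives

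$$
\Pr\nolimits_t(\theta_a(t)>y)=\Pr(\mathrm{Bin}(n+1,y)\le S)\le e^{-m\,d(x,y)}. \tag{6}
$$

If $a(t)=a$, then $\theta_a(t)=\theta^*(t)$. So, almost surely, either $\theta^*(t)\le y_0$, or for some $j\ge1$ both $\theta_a(t)>y_{j-1}$ and $\theta^*(t)\le y_j$. By independence, conditioning on $\theta^*(t)\le y_j$ affects $\theta_a(t)$ only by conditioning it to be at most $y_j$. This cannot raise its chance of exceeding $y_{j-1}$. By (6),

$$
\Pr\nolimits_t(a(t)=a)\le\Pr\nolimits_t(\theta^*(t)\le y_0)+\sum_{j\ge1}e^{-m\,d(x,y_{j-1})}\Pr\nolimits_t(\theta^*(t)\le y_j).
$$

Summing over the rounds of this kind and taking expectations gives at most the last two terms of (5). ∎

It remains to choose the parameters.

*Proof of Theorem 4.2.* Fix an arm with $\Delta=\Delta_a>0$, and put $D=d(\mu_a,\mu_1)$. We show that

$$
\mathbb E[K_a]\le\frac{2(1+\epsilon)\ln T}{D}+O(\epsilon^{-2}),
$$

where implied constants in this proof depend only on $\mu_a$ and $\mu_1$. Multiplying by $\Delta_a$ and summing over arms then gives the theorem.

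*Case $\mu_1<1$.* The function $s\mapsto d((1+s)\mu_a,\ \mu_1-s)$ is smooth near $0$, where it equals $D>0$. (For $\mu_a=0$ it is $-\ln(1-\mu_1+s)$.) Hence there is $c\in(0,\Delta/4]$, independent of $\epsilon$, such that $x=(1+c\epsilon)\mu_a$ and $y_1=\mu_1-c\epsilon$ satisfy

$$
d(x,y_1)\ge\Big(1-\frac\epsilon2\Big)D\ge\frac D{1+\epsilon}.
$$

Apply (5) with these values and with

$$
y_0=\mu_1-\frac\Delta2,\qquad y_2=1,\qquad m=\frac{(1+\epsilon)\ln T}D+\frac1\epsilon .
$$

Then $2m$ is the desired leading term plus $2/\epsilon$. The term $(x-\mu_a)^{-2}$ is $O(\epsilon^{-2})$ or absent, and $U(y_0)=O(1)$ by (2). Since $y_0-x\ge\Delta/4$, Pinsker's inequality and (2) give

$$
e^{-m\,d(x,y_0)}\,U(y_1)\le e^{-\Delta^2/(8\epsilon)}\cdot\frac{14}{(c\epsilon)^3}=O(1).
$$

Finally, $e^{-m\,d(x,y_1)}\,U(1)\le T^{-1}\cdot T=1$.

*Case $\mu_1=1$.* Now $D=\infty$, so we need a bound independent of $T$. Apply (5) with

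$$
x=1-\frac\Delta2,\qquad y_j=1-2^{-j-2}\Delta\quad(j\ge0),\qquad m=\frac4{1-x}.
$$

Binary entropy is at most $\ln2$, so $d(x,y)\ge(1-x)\ln\frac1{1-y}-\ln2$. Thus $e^{-m\,d(x,y)}\le2^m(1-y)^4$. By (2), the $j$-th term of the series in (5) is at most

$$
14\cdot2^m\,\frac{(1-y_{j-1})^4}{(1-y_j)^3}=O(2^{-j}).
$$

The other terms of (5) are $O(1)$, so $\mathbb E[K_a]=O(1)$. ∎

### A.3 Problem-independent Regret Bound with Beta Priors

From here on, all implied constants are absolute.

*Proof of Theorem 4.6.* For an arm with $\Delta=\Delta_a>0$, apply (5) with

$$
x=\mu_a+\frac\Delta3,\qquad y_0=\mu_1-\frac\Delta3,\qquad y_1=1,\qquad m=\frac{9\ln T}{2\Delta^2}.
$$

By Pinsker's inequality, the last term of (5) is at most $1$. Together with (2), this gives

$$
\mathbb E[K_a]\le4+\frac{9\ln T+9}{\Delta^2}+\frac{81}{2\Delta^2}\ln\frac9\Delta .
$$

Let $\eta=\sqrt{N\ln T/T}$, and note that $\eta\ge T^{-1/2}$. An arm with $\Delta_a>\eta$ therefore contributes $O(\ln T/\eta)$ to the regret. All other arms together contribute at most $T\eta$. Hence

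$$
\mathcal R(T)\le T\eta+O(N\ln T/\eta)=O(\sqrt{NT\ln T}).\qquad∎
$$

### A.4 Problem-independent Regret Bound with Gaussian Priors

Only Lemma A.3 and the tail bound (6) need Gaussian counterparts.

**Lemma A.5.** *With Gaussian priors, $U(y)=O\big((\mu_1-y)^{-2}\big)$ for $0<y<\mu_1$.*

*Proof.* The density of $\theta_1(t)$ is now proportional to $\ell_t(u)=e^{-u^2/2}\prod_r e^{-(r-u)^2/2}$, where $r$ runs over the revealed rewards of arm $1$. Keep $\delta$ and $J$ as in Lemma A.3. The derivation of (4) is unchanged, except that $u$ ranges over $(-\infty,y)$. We have

$$
\frac{\ell_t(u)}{\ell_t(v)}=e^{(v^2-u^2)/2}\,W_t,\qquad w(r)=\exp\Big(-(v-u)\big(r-\tfrac{u+v}2\big)\Big).
$$

Since $u<v<\mu_1$, Hoeffding's lemma gives

$$
\ln\rho\le-(v-u)\big(\mu_1-\tfrac{u+v}2\big)+\tfrac18(v-u)^2\le-\tfrac38(v-u)^2 .
$$

By Lemma A.2, and because $y+\delta\le v\le1$,

$$
U(y)\le\frac{\sqrt e}{\delta^2}\int_J\int_{-\infty}^ye^{-u^2/2}\Big(2+\frac{16}{3(v-u)^2}\Big)\,du\,dv\le\frac{\sqrt e}\delta\Big(2\sqrt{2\pi}+\frac{16}{3\delta}\Big)=O(\delta^{-2}).\qquad∎
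$$

*Proof of Theorem 4.7.* Let $\eta=e\sqrt{N\ln N/T}$, so that $T\eta^2\ge e^2$. For an arm with $\Delta=\Delta_a>\eta$, put

$$
x=\mu_a+\frac\Delta3,\qquad y=\mu_1-\frac\Delta3,\qquad m=\frac{18\ln(T\Delta^2)}{\Delta^2}.
$$

Parts (i) and (ii) in the proof of Lemma A.4 hold for either prior and for any rewards in $[0,1]$. In a round of kind (iii), $\theta_a(t)$ is Gaussian with mean at most $x$ and variance at most $1/m$. Hence

$$
\Pr\nolimits_t(\theta_a(t)>y)\le e^{-m(y-x)^2/2}=\frac1{T\Delta^2}.
$$

A pull of arm $a$ requires $\theta^*(t)\le y$ or $\theta_a(t)>y$. With Lemma A.5, we obtain

$$
\mathbb E[K_a]\le2m+3+\frac9{\Delta^2}+U(y)+\frac1{\Delta^2}=O\Big(\frac{\ln(T\Delta^2)}{\Delta^2}\Big).
$$

The function $\Delta\mapsto\ln(T\Delta^2)/\Delta$ decreases when $T\Delta^2\ge e^2$. Each such arm thus contributes $O(\ln(T\eta^2)/\eta)=O(\ln N/\eta)$ to the regret, and the remaining arms together contribute at most $T\eta$. Therefore

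$$
\mathcal R(T)\le T\eta+O(N\ln N/\eta)=O(\sqrt{NT\ln N}).\qquad∎
$$
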